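\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the sharp utilization threshold\\ for rate monotonic scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The probability that the rate monotonic policy schedules a large random set of periodic tasks falls from nearly one to nearly zero over a narrow range of utilizations. Gopalakrishnan derived this result, for one processor and deadlines equal to periods, from Bourgain's theorem on sharp thresholds. We give an elementary proof. A task of utilization $u$ changes the processor speed that a task set needs by at most $2u$, and a variance estimate does the rest. The periods may be fixed, or drawn independently from arbitrary distributions. Independently of the periods, the total utilization may be divided uniformly at random, divided equally, or assigned by the random graphs of the original article. In these models the proof also shows that the threshold interval for $n$ tasks has width $O(1/\sqrt{n})$, as that article conjectured.
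\end{abstract}

\section{Introduction}

A real-time system must finish recurring work on time, and its designer needs to know how much of that work a processor can accept. The usual measure of work is utilization, the fraction of processor time that the tasks request. Liu and Layland~\cite{LL} showed that the rate monotonic policy meets every deadline of $n$ periodic tasks, with deadlines equal to periods, if their utilization is at most $n(2^{1/n}-1)$. This bound tends to $\ln 2$. It describes the worst case, however, and a typical task set tolerates more.

Gopalakrishnan~\cite{G} proposed to describe the typical case by a phase transition. The main theorem of that article (Theorem~2 there) says that rate monotonic schedulability has a sharp threshold $U_n^*$: a large random task set is very likely to be schedulable slightly below $U_n^*$, and very unlikely to be schedulable slightly above it. The argument encodes a task set as a bipartite graph with exponentially many vertices. It applies Bourgain's theorem~\cite{F}, a deep result in the Fourier analysis of Boolean functions, and then uses the extremal task sets of Liu and Layland to argue against the two alternatives that this theorem leaves.

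In contrast, we work directly with the processor speed that a task set needs. The classical time demand test writes this speed as a max-min of linear forms in the task utilizations. If the test is confined to the second half of each time interval, all coefficients lie between $0$ and $2$. The speed therefore has small variance, and Chebyshev's inequality gives the threshold. The only auxiliary results are the time demand test and the Efron--Stein inequality, and we include their short proofs.

As an example, fix any $n$ periods, or draw them independently, and split the utilization $U$ among the tasks uniformly at random. We exhibit a number $U_n^*\in[\frac12,1]$ such that, whenever $|U/U_n^*-1|\ge\epsilon$, comparing $U$ with $U_n^*$ predicts schedulability with error probability at most $2/(n\epsilon^2)$.

{\bf Motivation.} A direct proof shows which feature of the policy makes the threshold sharp. It also gives bounds for finite $n$, and these confirm the conjecture of~\cite[Remark~1]{G} on the width of the threshold interval.

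We describe the task model in Section~\ref{sec:model} and the random task sets in Section~\ref{sec:thresholds}. The proof is in Sections~\ref{sec:load} and~\ref{sec:sharpness}. Examples (Section~\ref{sec:examples}), related work (Section~\ref{sec:related}) and conclusions (Section~\ref{sec:conclusions}) follow.

\section{System and task models}
\label{sec:model}

The scheduling model is that of~\cite{LL,G}.

{\bf Platform model.} One preemptive processor always runs the pending job of highest priority. Under the rate monotonic policy, a shorter period gives a higher priority. Ties between tasks are broken in a fixed order, and the jobs of one task run in order of release.

{\bf Task model.} For $1\le j\le n$, task $\tau_j$ has period $P_j>0$ and execution time $c_j\ge0$. It releases a job at each of the times $0,P_j,2P_j,\dots$, and each job is due $P_j$ time units after its release. The utilization of $\tau_j$ is $u_j=c_j/P_j$, and that of the task set is $\sum_j u_j$. The task set is {\em schedulable} if no job misses its deadline.

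\section{Utilization thresholds}
\label{sec:thresholds}

{\bf Periods.} The periods $P_1,\dots,P_n$ are independent random variables, independent also of the utilizations. Their distributions are arbitrary and may vary with $j$ and $n$. This includes any fixed list of periods, as well as periods drawn uniformly from any range.

{\bf Utilizations.} Let $x_1,\dots,x_n$ be independent, identically distributed positive weights, independent of the periods, with $\E x_j=1$ and $\E x_j^2=\kappa<\infty$. Their distribution does not depend on $n$. A random task set of utilization $U>0$ is given by
\begin{equation}
\label{eq:model}
u_j=\frac{U x_j}{x_1+\dots+x_n}.
\end{equation}
Two choices of weights matter here.
\begin{itemize}
\item The {\em uniform model} has exponential weights, so $\kappa=2$. Their joint density depends only on their sum, so $u$ is uniform on $\{u\ge0:\sum_j u_j=U\}$. This is the uniformly random task set of~\cite[Section~3]{G}.
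\item The {\em equal model} has $x_j=1$, so $\kappa=1$ and $u_j=U/n$.
\end{itemize}
The random graphs of~\cite[Section~4]{G} are small perturbations of the equal model. We treat them in Section~\ref{sec:quantized}.

Let $\mu_n(U)$ be the probability that the random task set is schedulable.

\begin{definition}[Sharp threshold~\cite{G}]
A sequence $U_n^*>0$ is a sharp threshold if, for each $\epsilon>0$ and each sequence of utilizations $U_n$,
\[
\lim_{n\to\infty}\mu_n(U_n)=
\begin{cases}
1 & \text{if } U_n<(1-\epsilon)U_n^* \text{ for all } n,\\
0 & \text{if } U_n>(1+\epsilon)U_n^* \text{ for all } n.
\end{cases}
\]
\end{definition}

For a fixed $0<\eta<\frac12$, the {\em threshold interval} is the smallest interval containing every $U$ with $\eta<\mu_n(U)<1-\eta$.

\section{Schedulability as a load condition}
\label{sec:load}

For $T,t>0$ put
\[
W_T(t)=\sum_{j:\,P_j\le T}c_j\lceil t/P_j\rceil .
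\]
The tasks of period at most $T$ release exactly this much work in $[0,t)$, and at most this much in any interval $[s,s+t)$. The next lemma is the test of Lehoczky, Sha and Ding~\cite{LSD}, with $t$ restricted to the second half of its usual range.

\begin{lemma}
\label{lem:test}
A task set is schedulable if and only if for every $T>0$ there is a $t\in[T/2,T]$ with $W_T(t)\le t$.
\end{lemma}

\begin{proof}
Discard the tasks with $c_j=0$. Let $H_T$ be the set of tasks of period at most $T$; these outrank all the others.

Suppose that the task set is schedulable. If $H_T$ is empty, take $t=T$. Otherwise let $t\in(0,T]$ be the time at which the lowest-priority task of $H_T$ completes its first job. All work released by $H_T$ in $[0,t)$ is then complete, so $W_T(t)\le t$. Since $\lceil 2y\rceil\le2\lceil y\rceil$, this inequality survives doubling $t$. Double $t$ until it lies in $[T/2,T]$.

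Conversely, suppose that a job of $\tau_i$ released at time $r$ misses its deadline, and put $T=P_i$. Let $s\in[0,r]$ be the last instant at which all work released by $H_T$ strictly earlier is complete. For any $t\in(0,T]$, the processor serves $H_T$ throughout $(s,s+t)$ and yet does not finish the work that $H_T$ releases in $[s,s+t)$. Hence $W_T(t)>t$.
\end{proof}

Write $W_T(t)/t=\sum_j a_j(T,t)u_j$, where $a_j(T,t)=(P_j/t)\lceil t/P_j\rceil$ if $P_j\le T$, and $a_j(T,t)=0$ otherwise. The coefficient $a_j$ involves no period other than $P_j$. Because $\lceil y\rceil\le2y$ for $y\ge\frac12$,
\begin{equation}
\label{eq:coeff}
0\le a_j(T,t)\le2\qquad\text{for } T/2\le t\le T.
\end{equation}
Define the {\em load} of a vector $u\ge0$, for the given periods, by\footnote{The minimum is attained because the ceiling function is lower semicontinuous. By doubling, it equals the minimum over $(0,T]$. One may therefore restrict $T$ to the periods and $t$ to multiples of periods, which also shows that $L$ is a measurable function of the periods and $u$.}
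\begin{equation}
\label{eq:load}
L(u)=\sup_{T>0}\ \min_{T/2\le t\le T}\ \sum_{j=1}^n a_j(T,t)\,u_j .
\end{equation}
Lemma~\ref{lem:test} says that {\em the task set is schedulable exactly when $L(u)\le1$}. Clearly $L(\lambda u)=\lambda L(u)$ for $\lambda>0$, so the load is the least processor speed that meets all deadlines. Moreover,
\begin{equation}
\label{eq:range}
\sum_j u_j\le L(u)\le2\sum_j u_j .
\end{equation}
The upper bound follows from~\eqref{eq:coeff}. For the lower bound take $T=\max_j P_j$, which makes every $a_j$ at least $1$.

\section{Sharpness of utilization thresholds}
\label{sec:sharpness}

\subsection{Preliminaries}

We need one standard variance bound.

\begin{lemma}[Efron--Stein inequality~\cite{ES,St86}]
\label{lem:es}
Let $Z$ be a square-integrable function of independent random variables $Y_1,\dots,Y_n$. For each $j$, let $Z_j$ be a square-integrable function of these variables that does not depend on $Y_j$. Then $\Var Z\le\sum_j\E(Z-Z_j)^2$.
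\end{lemma}

\begin{proof}
The operators $\Delta_j=\E[\,\cdot\mid Y_1,\dots,Y_j]-\E[\,\cdot\mid Y_1,\dots,Y_{j-1}]$ are orthogonal projections with mutually orthogonal ranges, and $Z-\E Z=\sum_j\Delta_jZ$. Independence gives $\Delta_jZ_j=0$. Thus
\[
\Var Z=\sum_j\E\bigl(\Delta_j(Z-Z_j)\bigr)^2\le\sum_j\E(Z-Z_j)^2. \qedhere
\]
\end{proof}

\subsection{Main result}

\begin{theorem}
\label{th:main}
Consider rate monotonic scheduling of $n$ periodic tasks as in Section~\ref{sec:model}, with independent periods and with utilizations drawn, independently of the periods, by~\eqref{eq:model}. Let $U_n^*=n/\E L(x)$, where the expectation is over both weights and periods. Then $\frac12\le U_n^*\le1$, and for every $\epsilon>0$,
\[
\begin{aligned}
\mu_n(U)&\ge1-\frac{\kappa}{n\epsilon^2} &&\text{if } U\le(1-\epsilon)U_n^*,\\
\mu_n(U)&\le\frac{\kappa}{n\epsilon^2} &&\text{if } U\ge(1+\epsilon)U_n^*.
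\end{aligned}
\]
In particular, $U_n^*$ is a sharp threshold.
\end{theorem}

\begin{proof}
By~\eqref{eq:range}, $\frac12\le U_n^*\le1$, and $\mu_n(U)=0$ for $U>1$. So assume $U\le1$. Since $L(u)=UL(x)/\sum_jx_j$, the task set is schedulable exactly when $Z\le0$, where
\[
Z=UL(x)-\sum_jx_j=\sup_{T>0}\ \min_{T/2\le t\le T}\ \sum_j\bigl(Ua_j(T,t)-1\bigr)x_j .
\]
Let $Z_j$ be the last expression with the $j$th summand deleted. It does not depend on $Y_j=(P_j,x_j)$. By~\eqref{eq:coeff}, the deleted summand lies in $[-x_j,x_j]$ for all $T$ and $t$ in question, so $|Z-Z_j|\le x_j$. Lemma~\ref{lem:es} and the definition of $U_n^*$ give
\[
\Var Z\le n\kappa,\qquad \E Z=n\,(U/U_n^*-1).
\]
Thus $\E Z\le-n\epsilon$ in the first case of the theorem, and $\E Z\ge n\epsilon$ in the second. Both bounds follow from Chebyshev's inequality, $\Pr(|Z-\E Z|\ge n\epsilon)\le\kappa/(n\epsilon^2)$.
\end{proof}

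\subsection{Quantized utilization}
\label{sec:quantized}

In~\cite{G}, utilization is also handed out in quanta of size $1/M$, where $M=k^n$ for a constant $k>2$. A {\em task set graph} is a bipartite graph between the $n$ tasks and $M$ other vertices, and it gives $\tau_j$ the utilization $v_j=\deg(\tau_j)/M$. For $0<U\le n$ we consider three ways to draw $v$, always independently of the periods.
\begin{itemize}
\item[(a)] Each edge is present independently with probability $U/n$, so that $U$ is the expected utilization.
\item[(b)] The graph is uniform among those with $m=UM$ edges.
\item[(c)] The vector $Mv$ is uniform among nonnegative integer vectors with sum $m=UM$.
\end{itemize}
In (b) and (c), $UM$ must be an integer. Models (a) and (b) are the two graph models of~\cite{G}, and (c) is the quantized form of the uniform model. Write $\tilde\mu_n(U)$ for the probability of schedulability in any one of them.

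\begin{corollary}
\label{cor:quantized}
Let the periods be independent. Let $\mu_n$ and $U_n^*$ refer to the equal model in cases (a) and (b), and to the uniform model in case (c). For $0<\delta<1$,
\begin{equation}
\label{eq:transfer}
\mu_n\Bigl(\frac{U}{1-\delta}\Bigr)-\frac{4n^2}{M\delta^2}
\le\tilde\mu_n(U)\le
\mu_n\Bigl(\frac{U}{1+\delta}\Bigr)+\frac{4n^2}{M\delta^2}.
\end{equation}
Hence $U_n^*$ is a sharp threshold for $\tilde\mu_n$ if $M/n^2\to\infty$, and in particular if $M=k^n$ with $k>2$.
\end{corollary}

\begin{proof}
We first draw $v$ together with the vector $u$ of the unquantized model, so that
\begin{equation}
\label{eq:close}
\E\sum_j(v_j-u_j)^2\le U/M .
\end{equation}
It suffices that, given $u$, each $Mv_j$ has mean $Mu_j$ and variance at most its mean. This holds in (a) and (b), where $u_j=U/n$ and $Mv_j$ is binomial or hypergeometric. In (c), draw $u$ first, and then assign $m$ quanta independently, each going to $\tau_j$ with probability $u_j/U$. Given $u$, the counts are binomial with the required means. By Dirichlet's integral, every vector of counts has the same overall probability $m!\,(n-1)!/(m+n-1)!$, so this produces model (c).

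By~\eqref{eq:coeff}, $|L(v)-L(u)|\le2\sum_j|v_j-u_j|$. The Cauchy--Schwarz inequality and~\eqref{eq:close} give $\E(L(v)-L(u))^2\le4nU/M\le4n^2/M$. So $|L(v)-L(u)|\le\delta$ except with probability at most $4n^2/(M\delta^2)$. Since $\Pr(L(u)\le1\pm\delta)=\mu_n(U/(1\pm\delta))$, we obtain~\eqref{eq:transfer}.

Finally, given $0<\epsilon<1$, take $\delta=\epsilon/2$. Then $\frac{1-\epsilon}{1-\delta}<1<\frac{1+\epsilon}{1+\delta}$, and sharpness follows from~\eqref{eq:transfer} and Theorem~\ref{th:main}.
\end{proof}

\begin{remark}[Width of the threshold interval]
Taking $\epsilon=\sqrt{\kappa/(\eta n)}$ in Theorem~\ref{th:main} shows that the threshold interval has width at most $2\sqrt{\kappa/(\eta n)}$. In the quantized models with $M=k^n$, take $\delta=1/n$ in~\eqref{eq:transfer}. The utilization then changes by a factor $1+O(1/n)$ and the probability by $o(1)$, so the width is again $O(1/\sqrt n)$. This is the bound conjectured in~\cite[Remark~1]{G}.
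\end{remark}

\begin{remark}[Location of the threshold]
The threshold $n/\E L(x)$ depends on the distributions of the periods. Since these may change arbitrarily with $n$, it need not converge. For fixed periods in the equal model or in either graph model, no expectation remains, and $U_n^*=n/L(1,\dots,1)$.
\end{remark}

\section{Examples and discussion}
\label{sec:examples}

\subsection{Threshold behavior}

The order $1/\sqrt n$ cannot be improved in the uniform model. Let $n$ be even, and give half of the tasks period $2$ and the rest period $3$. Let $B$ be the fraction of the utilization that goes to the tasks of period $2$. The supremum in~\eqref{eq:load} is attained at $T=3$, and the minimum at $t=3$ or $t=2$, so
\[
L(u)=U\Bigl(1+\min\Bigl\{\frac B3,\frac{1-B}2\Bigr\}\Bigr).
\]
By the central limit theorem for the exponential weights, $2\sqrt n\,(B-\frac12)$ tends in distribution to a standard normal variable. With probability tending to one, the largest schedulable utilization is therefore $3/(3+B)$. Expanding around $B=\frac12$ gives, for each real $y$,
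\[
\mu_n\Bigl(\frac67+\frac{y}{\sqrt n}\Bigr)\longrightarrow\Phi\Bigl(-\frac{49}{6}\,y\Bigr),
\]
where $\Phi$ is the standard normal distribution function.

\subsection{Dependent periods}

Independence of the periods cannot simply be dropped. Let one fair coin decide whether the periods are those of the example above or are all equal. With equal periods $L(u)=U$, so $\mu_n(U)\to\frac12$ for every $U\in(\frac67,1]$, and there is no sharp threshold. Theorem~\ref{th:main} still applies after conditioning on the periods, with a threshold that depends on them.

\section{Related work}
\label{sec:related}

The sharp threshold theorem, the graph models and the conjecture on the width are due to Gopalakrishnan~\cite{G}. We know of no later proof of the theorem. That article also considers aperiodic job streams, which we do not treat. Earlier, Dutertre~\cite{D} observed a phase transition in a different scheduling problem. Bini and Buttazzo~\cite{BB} advocated the uniform model and gave methods for sampling from it.

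The work closest to ours in method is that of Lehoczky, Sha and Ding~\cite{LSD}. The exact test and the max-min quantity $L$ are theirs, and $\sum_ju_j/L(u)$ is what they call the breakdown utilization. They also found its limit for large task sets whose periods and execution times are sampled from fixed distributions. The idea that the load of a large random task set is nearly deterministic thus goes back to them. We bound the fluctuations without identifying a limit, which is why the periods may be arbitrary and may vary with $n$.

We claim no novelty for Lemma~\ref{lem:test}. We recall the observation that the first half of the time interval can be skipped from work on speeding up exact tests; see Davis, Zabos and Burns~\cite{DZB} and the references there. It is akin to Liu and Layland's reduction to periods within a factor of two of each other~\cite{LL}. Bounds such as~\eqref{eq:coeff} are also familiar from linear sufficient tests, a recent example being~\cite[Section~4.1]{Jit}.

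Lemma~\ref{lem:es} is a standard form of the inequality of Efron and Stein~\cite{ES} and Steele~\cite{St86}. Bounding the effect of one item on an optimum is a standard way to use it in combinatorial optimization~\cite{St97}. Our contribution is to notice that, in the form~\eqref{eq:load}, the period and the utilization of a task enter through a single summand with a bounded coefficient, so that this method proves the threshold theorem.

\section{Conclusions}
\label{sec:conclusions}

In the models considered here, rate monotonic schedulability has a sharp threshold because no task changes the load by more than twice its own utilization. The same fact bounds the width of the threshold interval by $O(1/\sqrt n)$, and this order is attained in the uniform model.

Our argument leaves other task models open. The doubling step uses simultaneous first releases, and the bound~\eqref{eq:coeff} uses the equality of deadlines and periods. It would be useful to know when a similar bound on the effect of one task holds for prescribed aperiodic arrivals, for shorter deadlines, or for several processors.

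\end{document}
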